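# Superlinearly Many Local Minima in the Nested Event Tree Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested event tree model of Lunday, Sherali, and Glickman allocates resources to minimize a risk built from logit probabilities. We ask how many local minima a tree with $m$ paths can have when there are no side constraints on the probabilities. We construct instances with $\Omega(m\log m)$ strict local minima that have one target, two resources, and only one tier of probabilities responding to the allocation. The underlying fact is that a linear combination of $m$ logistic functions of one variable can have $\Omega(m\log m)$ real zeros, even with integer slopes at most $m$ and a common inflection point. In that class, this order is optimal for oscillations of relative size at least $2^{-m}$, and there are $O(m^{3/2})$ critical points in all. We also count how often, along a line of allocations, the marginal benefits of two resources can overtake each other by a fixed factor. The maximum is $\Theta(m)$ with one responsive tier and $\Theta(m\,\alpha(m))$ with nested tiers, where $\alpha$ is the inverse Ackermann function.

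*Key words:* event trees; logit models; local minima; Descartes' rule of signs; Davenport–Schinzel sequences

## 1. Introduction

Lunday et al. (2010) describe an attack by a path through tiers of capability, intent, vulnerability, and consequence. Resources lower the probabilities on the path through logit relationships. The resulting nested event tree optimization (NETO) problem is nonconvex, and they solve it by branch-and-bound and by mixed-integer approximation.

One might hope to replace this machinery when there are few decisions. Each logit curve has one inflection point and three parameters, counting its weight. This suggests that dividing a budget between two resources should create only $O(m)$ local minima, so that a subdivision of linear size would reduce the problem to local searches. We show that this is false, for two unrelated reasons. One is the set of complex poles of the logistic function. The other is the nesting of tiers.

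Logit models for event trees were used earlier by Sherali et al. (2008). Udell and Boyd (2016) bound the duality gap for separable nonconvex problems, including sigmoidal ones, and Akchen and Mišić (2021) optimize sums of logistic functions over binary decisions. The closest count of local minima that we know is due to Auer et al. (1996). They show that the squared error of a logistic neuron with $m$ examples and $d$ weights can have $\lfloor m/d\rfloor^d$ local minima, a linear number when $d=1$. General upper bounds for logistic sums come from fewnomial theory and are at least exponential in $m$ (Khovanskii 1991, Bianchini and Scarselli 2014). Nearby models do obey linear bounds. A sum of $m$ logistic functions with a common slope $a$ is a rational function of $e^{at}$ of degree at most $m$. A nonzero combination of $m$ Gaussian densities with distinct variances has at most $2(m-1)$ zeros (Kalai et al. 2010), which gives a linear bound for sums of probit curves. We know of no earlier superlinear example for logistic sums in one variable.

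We prove three groups of results.

1. One responsive tier can produce $\Omega(m\log m)$ strict local minima. With two targets and a fixed number $d$ of resources, it can produce $\Omega((m\log m)^d)$.
2. The class used in the construction has integer slopes at most $m$ and a common inflection point. In this class the order $m\log m$ is optimal for oscillations of relative size at least $2^{-m}$, and the number of critical points is always $O(m^{3/2})$.
3. Along a line, the number of reversals by a fixed factor in the ranking of two resources has maximum order $m$ for one tier and $m\,\alpha(m)$ for the full model.

Section 2 fixes the model. Section 3 proves the first two groups of results, and §4 proves the third. Section 5 discusses consequences and what remains open.

## 2. Model Formulation

We use the following notation.

- $\sigma(s)=1/(1+e^{-s})$ is the logistic function. It satisfies $\tanh(s/2)=2\sigma(s)-1$ and $\sigma'(s)=\sigma(s)\sigma(-s)=1/(4\cosh^2(s/2))$.
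- $k=1,\dots,m$ indexes the *paths*, which are the admissible triples of capability, target, and outcome.
- $u\ge0$ is the vector of allocations, subject to resource limits and a budget.

Eliminating the intermediate variables of NETO gives the risk

$$
R(u)=\sum_{k=1}^m w_k\,e^{-\ell_{k0}(u)}\prod_{l=1}^3\sigma\bigl(b_{kl}-\ell_{kl}(u)\bigr). \tag{1}
$$

Here $w_k>0$ is the unmitigated loss, and each $\ell_{kl}$ is a linear form with nonnegative coefficients. The three logistic factors are the capability, intent, and vulnerability probabilities. An instance is *single-tier* if only the vulnerability factors depend on $u$.

We work without side constraints on the probabilities, as in §3.3.1 of Lunday et al. (2010), and choose the individual probability bounds to be redundant. Our upper bounds use only the form (1).

Our basic examples have one target, one outcome, at most $m$ capabilities, and two countermeasure resources of unit cost. Absorbing constant factors into $w_k$, the problem becomes

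$$
\textbf{(NETO2)}\qquad \min\ \sum_k w_k\,\sigma(\beta^k_0-\beta^k_1x_1-\beta^k_2x_2)\,\sigma(\chi^k_0-\chi^k_1x_1-\chi^k_2x_2)
$$

subject to $x_1+x_2\le2$ and $x_1,x_2\ge0$, where $\beta^k_s,\chi^k_s\ge0$ for $s=1,2$. We parametrize the *budget line* by $x_1=1+t$ and $x_2=1-t$, for $t\in[-1,1]$.

For any instance of (1), fix two decision variables $u_1,u_2$, measured in units of cost. Their *marginal benefits* are $G_s=-\partial R/\partial u_s\ge0$. Given $\eta>0$, resource $s$ *leads* at a point if $G_s>(1+\eta)G_{3-s}$ there. A line of allocations has $Z$ *decisive reversals* if it contains $Z+1$ successive points at which the leader alternates.

On the budget line of NETO2 we have $dR/dt=G_2-G_1$. Thus a reversal from resource 1 to resource 2 brackets a local minimum. It still does so after each loss $w_k$ is multiplied by an arbitrary factor in $[1,1+\eta]$.

We will use Descartes' rule for exponential sums (Pólya and Szegő 1976, Part V). If $\lambda_1<\dots<\lambda_n$, a nonzero real sum $\sum_j\gamma_je^{\lambda_jt}$ has at most as many real zeros as $(\gamma_j)$ has sign changes. After denominators are cleared, this bounds the number of isolated critical points of (1) on a line by $2^{O(m)}$.

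## 3. Local Minima with a Single Tier

We study the real functions

$$
f(t)=\sum_{k=1}^m c_k\tanh(kt/2),\qquad \|c\|=\sum_k|c_k|>0. \tag{2}
$$

We first find a rapidly oscillating function by differentiating a logistic curve with respect to its slope, at a complex value of the slope. We then approximate that function with few real slopes.

### 3.1. Oscillation at a Complex Slope

Fix an integer $J\ge2$. For $y\ge1$, let $T_y(a)=\tanh(\pi ay/2)$, which is analytic for $\operatorname{Re}a>0$. Define the linear functional

$$
\Lambda[g]=\frac{(-1)^{J-1}}{(J-1)!}\,g^{(J-1)}(1+\mathrm i).
$$

The partial fraction expansion of the hyperbolic tangent is $\frac{\pi y}{2}T_y(a)=\sum_n(a-\mathrm in/y)^{-1}$, summed symmetrically over all odd integers $n$. Termwise differentiation gives

$$
F(y):=\frac{\pi y}{2}\,\Lambda[T_y]=\sum_{n\ \mathrm{odd}}\Bigl(1+\mathrm i\,\frac{y-n}{y}\Bigr)^{-J}. \tag{3}
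$$

High derivatives of a meromorphic function are governed by the nearest pole, a principle used by Pólya (1922). In (3), the poles take turns being nearest as $y$ grows, and pole $n$ contributes on the order of $J/n$ oscillations.

**Lemma 1.** *For all sufficiently large $J$, there is an increasing sequence of at least $(J\ln J)/50$ points in $[1,\sqrt J]$ at which $\operatorname{Re}F$ alternates in sign and $|\operatorname{Re}F|\ge2^{-J/2-1}$.*

**Proof.** Fix a positive odd $n\le\sqrt J/5$, and let $y=n+\delta$ with $0\le\delta\le1/2$. The term of (3) with index $n$ is $D(y)=(1+\mathrm i\delta/y)^{-J}$, and $|D(y)|\ge2^{-J/2}$.

For every integer $j\ne0$,

$$
(\delta-2j)^2-\delta^2\ge2j^2,\qquad y^2+\delta^2\le\tfrac52n^2.
$$

By Bernoulli's inequality, the modulus of the term with index $n+2j$, divided by $|D(y)|$, is

$$
\Bigl(1+\frac{(\delta-2j)^2-\delta^2}{y^2+\delta^2}\Bigr)^{-J/2}\le\frac{5n^2}{2Jj^2}.
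$$

Summing over $j\ne0$ yields

$$
|F(y)-D(y)|\le\frac{5\pi^2n^2}{6J}\,|D(y)|\le\tfrac12|D(y)|. \tag{4}
$$

The argument of $D(y)$ is $-J\arctan(\delta/y)$. As $\delta$ runs from $0$ to $1/2$, this decreases continuously from $0$ by

$$
J\arctan\frac1{2n+1}\ge\frac{\pi J}{12n}.
$$

Hence $[n,n+1/2]$ contains $1+\lfloor J/(12n)\rfloor$ points at which $D$ is real and alternates in sign. By (4), $\operatorname{Re}F$ has the same signs there, and its modulus is at least $2^{-J/2-1}$.

Concatenate these sequences, dropping at most one point from each to preserve alternation. The number of points left is at least

$$
\sum_{\substack{1\le n\le\sqrt J/5\\ n\ \mathrm{odd}}}\Bigl\lfloor\frac J{12n}\Bigr\rfloor=\Bigl(\frac1{48}+o(1)\Bigr)J\ln J.\qquad\square
$$

### 3.2. Passage to Real Slopes

The poles of $T_y$ lie on the imaginary axis for every $y$. One interpolation formula with $O(J)$ real nodes therefore works for all $y$ at once.

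**Proposition 1.** *There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $m$, some function of the form (2) alternates in sign at $\kappa m\ln m$ or more points of $(0,1)$, and satisfies $|f|\ge2^{-m}\|c\|$ at each of them.*

**Proof.** Put $J=\lfloor m/1640\rfloor$ and $K=40J$. Take the $K$ nodes

$$
a_k=\frac{k}{10K}\in[4,\,4.1],\qquad 40K<k\le41K,
$$

noting that $41K\le m$. Let $L_k$ be their Lagrange basis polynomials, and let $\omega(a)=\prod_k(a-a_k)$.

Let $\Gamma$ be the circle $|\zeta-4|=3.9$, and let $\gamma$ be the circle $|a-1-\mathrm i|=1/4$, which lies inside $\Gamma$. For $a\in\gamma$, Hermite's remainder formula (Trefethen 2013, Chapter 11) gives

$$
T_y(a)-\sum_kT_y(a_k)L_k(a)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\omega(a)\,T_y(\zeta)}{\omega(\zeta)(\zeta-a)}\,d\zeta. \tag{5}
$$

Since $|a-4|\le\sqrt{10}+1/4<3.42$, we have

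$$
|a-a_k|\le3.6,\qquad|\zeta-a_k|\ge3.8,\qquad|\zeta-a|\ge0.48.
$$

The inequality $|\tanh z|\le\coth(\operatorname{Re}z)$, valid for $\operatorname{Re}z>0$, shows that $|T_y(\zeta)|\le\coth(\pi/20)<7$ for all $y\ge1$. The modulus of (5) is therefore at most $60(18/19)^K\le60\cdot8^{-J}$.

Cauchy's estimate gives $|\Lambda[g]|\le4^{J-1}\max_\gamma|g|$. Set $c_k=\operatorname{Re}\Lambda[L_k]$ for the chosen indices, and $c_k=0$ otherwise. Put $t=\pi y/(10K)$, so that $T_y(a_k)=\tanh(kt/2)$, a real number. Applying $\Lambda$ to the left side of (5) and taking real parts, we obtain

$$
\Bigl|\frac{2}{\pi y}\operatorname{Re}F(y)-f(t)\Bigr|\le15\cdot2^{-J}.
$$

At the points of Lemma 1, the first term has modulus at least $2^{-J/2}/(\pi\sqrt J)$. This exceeds $16\cdot2^{-J}$ for large $J$. So $f$ alternates in sign at the corresponding values of $t$, with $|f|\ge2^{-J}$. These values lie in $(0,1)$, and there are $\Omega(m\log m)$ of them.

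It remains to bound $\|c\|$. The nodes have spacing $1/(10K)$, so on $\gamma$,

$$
\sum_k|L_k|\le\sum_{j=1}^K\frac{(36K)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(72K)^{K-1}}{(K-1)!}\le(72e)^K\le2^{8K}.
$$

Thus $\|c\|\le4^J2^{8K}=2^{322J}$, and $2^{-J}\ge2^{-323J}\|c\|\ge2^{-m}\|c\|$. $\square$

**Corollary 1.** *For every sufficiently large $m$, there is a single-tier instance of NETO2 with at most $m$ paths and $\Omega(m\log m)$ strict local minima. Any cover of its feasible region by convex sets on which the risk is quasiconvex has $\Omega(m\log m)$ members.*

**Proof.** Take $f$ from Proposition 1 and set

$$
R(x_1,x_2)=\sum_{k:\,c_k<0}2|c_k|\,\sigma(k-kx_1)+\sum_{k:\,c_k>0}2c_k\,\sigma(k-kx_2). \tag{6}
$$

On the budget line, $R=\|c\|+f(t)$. Each consecutive triple of points with signs $+,-,+$ encloses a local minimum of $f$. It is strict because $f$ is analytic and nonconstant.

Both sums in (6) are nonempty, since $f$ is not monotone. Hence $R(x_1,x_2)>R(x_1,2-x_1)$ whenever $x_2<2-x_1$. A strict local minimum on the budget line is therefore a strict local minimum of NETO2.

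Any two of the chosen points with $f<0$ have a point with $f>0$ between them. They cannot belong to one convex set on which $R$ is quasiconvex. $\square$

The next step is the product construction of Auer et al. (1996).

**Corollary 2.** *There is an absolute constant $\kappa'>0$ such that, whenever $m/d$ is sufficiently large, some single-tier NETO instance with two targets, $d$ resources, and at most $m$ paths has at least $\bigl(\kappa'(m/d)\ln(m/d)\bigr)^d$ strict local minima.*

**Proof.** Read $x_1$ and $x_2$ in (6) as the amounts of one resource, with availability 2, sent to two targets. The two sums are then the paths at the respective targets. Use a separate copy, with at most $\lfloor m/d\rfloor$ paths, for each resource, and make the budget redundant. The feasible region is a product, and the risk is a sum over its factors. Every tuple of strict local minima is a strict local minimum. $\square$

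### 3.3. Upper Bounds for the Same Class

**Proposition 2.** *Let $f$ have the form (2), with $m\ge2$.*

*(a) Suppose that $t_0<\dots<t_Z$, and that the increments $f(t_l)-f(t_{l-1})$ alternate in sign and have modulus at least $2^{-m}\|c\|$. Then $Z=O(m\log m)$.*

*(b) The function $f$ has $O(m^{3/2})$ real critical points.*

Proposition 1 shows that (a) is tight.

**Proof.** (a) Normalize $\|c\|=1$. The function $\tanh$ is bounded on the unit disk and on the sector $|\arg z|\le\pi/4$. So $f$ is analytic and bounded by an absolute constant on the disk $|t|\le2/m$, and on every disk $|t-3X/2|\le X$ with $X>0$.

Taylor polynomials of degree $O(m)$ therefore approximate $f$ within $2^{-m-2}$ on $[-1/m,1/m]$ and on each interval $[X,2X]$. For $t\ge m+3$ a constant achieves the same accuracy, since $0<1-\tanh(kt/2)\le2e^{-t}$. As $f$ is odd, $O(\log m)$ such intervals and their reflections cover the real line.

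Within one interval, the increments of the approximating polynomial have the same signs as those of $f$. By the mean value theorem, their number is at most its degree. Only $O(\log m)$ increments cross from one interval to another, so $Z=O(m\log m)$.

(b) We use a standard form of Jensen's inequality. Suppose $g$ is analytic with $|g|\le A$ on $|z|\le\rho$, and $|g(z_0)|\ge A_0>0$ for some $|z_0|\le\rho/2$. Then, for $0<\delta<1$,

$$
\#\{z:\ |z|\le(1-\delta)\rho,\ g(z)=0\}\le6\delta^{-1}\ln(A/A_0). \tag{7}
$$

Indeed, the Blaschke factor of each such zero has squared modulus at most $1-\delta/3$ at $z_0$.

Rescale $f'$ to $h(t)=\sum_kd_k\sigma'(kt)$ with $\max_k|d_k|=1$. This function is even, so two ranges suffice.

*The range $t\ge m^{-1/2}$.* With $z=e^{-t}$, the function $h$ becomes

$$
g(z)=\sum_kd_k\frac{z^k}{(1+z^k)^2}=\sum_ng_nz^n.
$$

For $r=1/8$, separating the first term of each series gives

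$$
\sum_n|g_n|r^n\ge\sum_k|d_k|\Bigl(r^k-\sum_{j\ge2}jr^{jk}\Bigr)\ge\tfrac12r^m.
$$

By Cauchy's estimates, the left side is at most $2\max_{|z|=1/4}|g|$. We may thus apply (7) with

$$
\rho=e^{-1/(2\sqrt m)},\qquad\delta=1-\rho,\qquad A=m/\delta^2,\qquad A_0=8^{-m}/4.
$$

This gives $O(m^{3/2})$ zeros with $|z|\le\rho^2$, which covers the range.

*The range $|t|\le m^{-1/2}$.* Now let $g(t)=h(t)\prod_{k=1}^m\cosh^2(kt/2)$. This function is entire, and $|g(t)|\le me^{m^2|t|}$.

Choose $l$ with $|d_l|=1$, and put $Q(z)=\prod_{k\ne l}(z-k^2)$. Then $|\sum_kd_kQ(k^2)|\ge1$, while the absolute values of the coefficients of $Q$ sum to at most $(2m^2)^m$. So some $0\le j<m$ satisfies

$$
\Bigl|\sum_kd_kk^{2j}\Bigr|\ge(2m^2)^{-m}.
$$

The odd derivatives of $\tanh$ at zero are nonzero integers, so $|\sigma^{(2j+1)}(0)|\ge4^{-j-1}$. Hence $|h^{(2j)}(0)|\ge(8m^2)^{-m}$.

Cauchy's estimate now gives a point on $|t|=1/m$ with $|h|\ge e^{-O(m\log m)}$. Every $|\cosh(kt/2)|$ is at least $1/2$ there, so $g$ obeys a bound of the same form. Applying (7) with $\rho=2m^{-1/2}$ and $\delta=1/2$ gives $O(m^{3/2})$ zeros. $\square$

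## 4. Decisive Reversals and the Effect of Nesting

The minima of §3 depend on precise cancellation between paths. We now count reversals that have a fixed margin.

We use three facts about upper envelopes; see Sharir and Agarwal (1995).

- **(E1)** The upper envelope of $n$ nonvertical line segments has $O(n\,\alpha(n))$ pieces (Hart and Sharir 1986).
- **(E2)** There are sets of $n$ nonvertical segments for which the unique highest segment changes $\Omega(n\,\alpha(n))$ times from left to right (Wiernik and Sharir 1988).
- **(E3)** A sequence on $n$ symbols with no equal neighbors and no subsequence $j,k,j,k$ with $j\ne k$ has length at most $2n-1$.

### 4.1. Upper Bounds

The next lemma passes from sums to envelopes with no loss depending on $n$. It uses the standard race between exponential random variables, in the spirit of the sampling method of Clarkson and Shor (1989).

**Lemma 2.** *Let $g_1,\dots,g_n$ be positive functions, each colored 1 or 2, and let $S_s$ be the sum of those with color $s$. Let $\theta>1$, and suppose that $S_1\ge\theta S_2$ and $S_2\ge\theta S_1$ hold alternately at $t_0<\dots<t_Z$. Then there are constants $v_j>0$ such that the index maximizing $v_jg_j(t_l)$ is unique for each $l$ and changes at least $Z(\theta-1)/(\theta+1)$ times.*

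**Proof.** Let $v_j=1/E_j$, where the $E_j$ are independent exponential variables with mean 1. At each $t_l$ the maximizer is almost surely unique, and it equals $j$ with probability $g_j/(S_1+S_2)$.

The probability that it has color 1 is thus alternately at least $\theta/(\theta+1)$ and at most $1/(\theta+1)$. Between consecutive points, its color changes with probability at least $(\theta-1)/(\theta+1)$. Some outcome attains at least the expected number of changes. $\square$

**Proposition 3.** *Let $Z$ be the number of decisive reversals along any line, for any two decision variables of an instance with $m$ paths.*

*(a) $Z\le C_\eta\,m\,\alpha(m)$, where $C_\eta$ depends only on $\eta$.*

*(b) If the instance is single-tier, then $Z\le4m(2+\eta)/\eta$.*

*(c) If $\eta\le1$, then $Z=O(m^2\log^3(2/\eta))$, with an absolute implied constant.*

**Proof.** Differentiate (1), use $\sigma'(s)=\sigma(s)\sigma(-s)$, and discard zero terms. Along the line, each of $G_1$ and $G_2$ is then a sum of at most $4m$ positive terms. Each term is the exponential of an affine function times at most four logistic functions with affine arguments.

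(a) Since $\ln\sigma(s)-\min(s,0)\to0$ as $|s|\to\infty$, there is a continuous piecewise linear function within $\frac1{16}\ln(1+\eta)$ of $\ln\sigma$ on all of $\mathbb R$. Its number of pieces $H$ depends only on $\eta$.

Substitute it for $\ln\sigma$ in every term. Each term changes by a factor of at most $(1+\eta)^{1/4}$ in either direction. Lemma 2 therefore applies to the modified terms $g_j$, with $\theta=\sqrt{1+\eta}$.

Over $[t_0,t_Z]$, the graphs of the functions $\ln(v_jg_j)$ consist of at most $32Hm$ segments. Every change of maximizer requires a new piece of their upper envelope. The claim follows from (E1).

(b) Now there are at most $2m$ terms, each a positive multiple of some $\sigma'(at+b)$. Apply Lemma 2 with $\theta=1+\eta$. The comparison between two scaled terms is decided by the sign of an expression

$$
A\cosh\frac{at+b}{2}-A'\cosh\frac{a't+b'}{2},\qquad A,A'>0.
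$$

Ordered by exponent, the coefficients of this exponential sum change sign at most twice. So it vanishes identically or has at most two zeros. The sequence of maximizers therefore contains no pattern $j,k,j,k$. By (E3), it has fewer than $4m$ changes, and Lemma 2 gives the bound.

(c) Write $\sigma(s)=e^{\min(s,0)}/(1+z)$ with $z=e^{-|s|}$. Replace $1/(1+z)$ by

$$
\frac12\sum_{j=0}^{p-1}\Bigl(\frac{1-z}{2}\Bigr)^j=\frac{1-((1-z)/2)^p}{1+z}.
$$

This multiplies each term by a factor in $[(1-2^{-p})^4,1]$. For some $p=O(\log(2/\eta))$, it preserves the sign of $G_1-G_2$ wherever a resource leads.

The zeros of the nonconstant logit arguments divide the line into at most $3m+1$ intervals. Each term involves at most three different arguments $|s|$, with at most one repeated. On each interval, the modified $G_1-G_2$ is thus a sum of at most $16mp^3$ exponentials. Descartes' rule gives $Z=O(m^2p^3)$. $\square$

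### 4.2. Matching Constructions

On a logarithmic scale, the derivative of a steep logit curve resembles a tent made of two rays. A second tier can cut one ray down to a segment, which gives access to (E2). Passing to a piecewise linear limit in this way is the device of Viro (2001).

**Proposition 4.** *For every $\eta>0$ and every sufficiently large $m$, some instance of NETO2 with $m$ paths has $\Omega(m\,\alpha(m))$ decisive reversals on its budget line, with an implied constant independent of $\eta$. Some single-tier instance with $m$ paths has $m-1$.*

**Proof.** Take $m$ segments as in (E2), scaled to lie over $(-1,1)$. Segment $k$ is the graph of an affine function $\phi_k$, with slope $s_k$, on an interval $[\mu_k,\nu_k]$. Choose points $t_0<\dots<t_L$, with $L=\Omega(m\,\alpha(m))$, such that:

- no $t_l$ equals any $\mu_k$ or $\nu_k$;
- each $t_l$ has a unique highest segment;
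- consecutive points have different highest segments.

Color the segments 1 and 2 so that at least $L/2$ consecutive pairs of highest segments differ in color. Such a coloring exists because a uniformly random one achieves this number in expectation.

For parameters $A>\max_ks_k$ and $K,b>0$, put

$$
a_k=K(A-s_k),\qquad w_k=a_k^{-1}\exp\bigl(K[\phi_k(\mu_k)-A\mu_k]\bigr).
$$

Give path $k$ the vulnerability probability $\sigma(b(1+\nu_k-x_1))$. Give it the intent probability

$$
\sigma\bigl(a_k(1+\mu_k-x_1)\bigr)\ \text{ for color 1},\qquad\sigma\bigl(a_k(1-\mu_k-x_2)\bigr)\ \text{ for color 2}.
$$

This is an instance of NETO2.

Let $b\to\infty$ with the other parameters fixed. At each $t=t_l$, the vulnerability factor tends to $\mathbf 1[t<\nu_k]$, and its derivative tends to zero. Since $\sigma'$ is even,

$$
G_s\longrightarrow\sum_{\substack{k\text{ of color }s\\ \nu_k>t}}w_ka_k\,\sigma'\bigl(a_k(t-\mu_k)\bigr). \tag{8}
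$$

We have $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$ for real $z$. So the $k$th term of (8) is within a factor of 4 of

$$
e^{-KAt}\exp\Bigl(K\bigl[\phi_k(t)-2(A-s_k)\max(\mu_k-t,0)\bigr]\Bigr). \tag{9}
$$

Segments ending before $t$ are absent from (8). For segments lying over $t$, the bracket in (9) equals their height $\phi_k(t)$. For segments starting after $t$, it tends to $-\infty$ as $A\to\infty$.

Choose $A$ so large that, at every $t_l$, the highest segment has the strictly largest bracket among the terms present. Next choose $K$ so large that its term exceeds $1+\eta$ times the sum of all the others. Finally choose $b$ so large that the resulting strict inequalities between $G_1$ and $G_2$ hold before the limit in (8). The leader at $t_l$ is then the color of the highest segment, giving at least $L/2$ decisive reversals.

For the single-tier claim, take equal losses and distinct inflection points in $(-1,1)$. Assign the paths alternately to the two resources, in order of inflection point, and let their common slope tend to infinity. At each inflection point, the marginal contribution of the corresponding path diverges, while all others tend to zero. $\square$

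Propositions 3 and 4 together give the following.

**Corollary 3.** *For each fixed $\eta>0$, the maximum number of decisive reversals along a line is $\Theta(m)$ over single-tier instances with $m$ paths, and $\Theta(m\,\alpha(m))$ over all NETO instances with $m$ paths.*

## 5. Discussion and Recommendations

These results limit how far the global search of Lunday et al. (2010) can be simplified. Even with two resources, the feasible region cannot always be divided into $O(m)$ convex pieces on which the risk is quasiconvex. Branching at inflection points does not suffice either. In Corollary 1 all inflection points coincide, and all the constructed minima lie on one side of that point.

The two constructions have different implications. The $m\log m$ example depends on the logit link, since the probit link obeys a linear bound. By Proposition 3(b), only $O(m)$ of its minima can be bracketed by reversals with a fixed margin. The $m\,\alpha(m)$ example is caused by nesting, and its brackets persist under any prescribed multiplicative error in the losses.

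Both results are asymptotic. The constant in Proposition 1 is very small, and both constructions use extreme parameters. They do not imply that $\epsilon$-optimal allocations are hard to find on calibrated instances.

We have not determined the unrestricted maximum number of strict local minima along a line. It lies between $\Omega(m\log m)$ and $2^{O(m)}$ in general, and between $\Omega(m\log m)$ and $O(m^{3/2})$ for the class (2). By Proposition 3(c), a superpolynomial number of reversals would require $\log(1/\eta)$ to grow superpolynomially too. The natural next step is to decide whether arbitrary logistic sums obey a polynomial bound.

## References

Akchen, İ., V. V. Mišić. 2021. Exact logit-based product design. arXiv:2106.15084.

Auer, P., M. Herbster, M. K. Warmuth. 1996. Exponentially many local minima for single neurons. *Adv. Neural Inform. Processing Systems* **8** 316–322.

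Bianchini, M., F. Scarselli. 2014. On the complexity of neural network classifiers: A comparison between shallow and deep architectures. *IEEE Trans. Neural Networks Learn. Systems* **25**(8) 1553–1565.

Clarkson, K. L., P. W. Shor. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

Hart, S., M. Sharir. 1986. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica* **6**(2) 151–177.

Kalai, A. T., A. Moitra, G. Valiant. 2010. Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Sympos. Theory Comput.* 553–562.

Khovanskii, A. G. 1991. *Fewnomials*. American Mathematical Society, Providence, RI.

Lunday, B. J., H. D. Sherali, T. S. Glickman. 2010. The nested event tree model with application to combating terrorism. *INFORMS J. Comput.* **22**(4) 620–634.

Pólya, G. 1922. Über die Nullstellen sukzessiver Derivierten. *Math. Z.* **12** 36–60.

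Pólya, G., G. Szegő. 1976. *Problems and Theorems in Analysis II*. Springer, Berlin.

Sharir, M., P. K. Agarwal. 1995. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, Cambridge, UK.

Sherali, H. D., J. Desai, T. S. Glickman. 2008. Optimal allocation of risk-reduction resources in event trees. *Management Sci.* **54**(7) 1313–1321.

Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM, Philadelphia.

Udell, M., S. Boyd. 2016. Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.* **64**(2) 355–378.

Viro, O. 2001. Dequantization of real algebraic geometry on logarithmic paper. *European Congress of Mathematics*, Vol. I. Birkhäuser, Basel, 135–146.

Wiernik, A., M. Sharir. 1988. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete Comput. Geom.* **3** 15–47.
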